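# Adjusting dual iterates away from all critical Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For equality-constrained optimization, Fischer, Izmailov, and Scheck constructed a multiplier estimate that depends on the primal point only and avoids one given critical multiplier. Their result holds on a conic region, under two conditions on the second derivatives of the constraints. We construct an explicit estimate, free of problem-dependent parameters, that avoids all critical multipliers at once. Suppose that the second derivatives of the data are Lipschitz-continuous near a stationary point, and that at least one associated multiplier is noncritical. Then, outside an exponentially thin exceptional set, the distance from the estimate to a fixed noncritical multiplier is of the order of the primal error. For analytic, and more generally definable, data there is no exceptional set. For $C^\infty$ data, no rule can dispense with it at all such stationary points. The resulting primal stabilized sequential quadratic programming method converges quadratically from every nearby nonexceptional point. A nonexplicit version of the construction covers inequality constraints.

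**Key words.** degenerate constraints, critical multipliers, multiplier estimates, stabilized sequential quadratic programming, o-minimal structures

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction

When a constraint qualification fails, the speed of a primal-dual Newton-type method depends on which Lagrange multiplier its dual iterates approach. For equality constraints, stabilized sequential quadratic programming (sSQP) is superlinearly convergent near a noncritical multiplier [12]. Critical multipliers, however, tend to attract the iterates, and fast convergence is then usually lost [13, section 7.1]. It is therefore desirable to recover a noncritical multiplier from a primal approximation alone.

The closest work in this direction is that of Fischer, Izmailov, and Scheck [6]. Their main result [6, Theorem 3.4] provides a function of the primal point that approaches the multiplier set and is bounded away from a given critical multiplier. It applies in a cone around a critical direction, and it requires 2-regularity and a curvature condition in that direction. Their examples show that this function can return another critical multiplier, and that it can be unbounded when no multiplier is critical. For these reasons, the hypotheses of their quadratic convergence theorem [6, Theorem 4.1] could not be verified for it on a full neighborhood. The technique was carried over to inequality constraints in [7]. The recent multiplier correction of Wu, Wang, and Hu [17] gives primal quadratic convergence of sSQP, but its dual starting point must already be near a noncritical multiplier.

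This paper constructs a different estimate $\widetilde\lambda$. Let the second derivatives of the data be Lipschitz-continuous near a stationary point $\bar x$, and let some multiplier be noncritical. The last condition is necessary for the goal to be attainable. We prove that
$$\widetilde\lambda(x)-\lambda^*=O(\|x-\bar x\|)$$
for a single noncritical multiplier $\lambda^*$, so that $\widetilde\lambda(x)$ is separated from the entire critical set. This holds outside a set whose part within distance $\varepsilon$ of $\bar x$ is covered by balls of total radius at most $e^{-c/\varepsilon}$. For analytic data it holds on a full neighborhood. We assume no constraint qualification, 2-regularity, or second-order sufficiency, and $\bar x$ need not be an isolated stationary point. The price, compared with [6, Theorem 3.4], is the stronger smoothness assumption and the use of second derivatives in the estimate.

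Several ingredients are known. Identification of the degeneracy subspace of the constraints is used in [11, 14, 16], and a threshold-free numerical rank is used for isolated singular roots in [8]. Square-root thresholds go back to [4]. The test points of Lemma 3.4 are correct test sequences in the sense of [10, 15]. The new element is a comparison of finitely many trial estimates, together with a proof that a wrong one can win only on a very small set. This replaces the error bound on which identification techniques usually rest.

Section 2 fixes the setting. Section 3 contains the construction and the main result, Theorem 3.6, and section 4 applies it to sSQP. Section 5 examines what remains when the assumptions are weakened. Section 6 treats inequality constraints and, for equality constraints, gives a sharp problem-independent separation constant. Section 7 concludes.

## 2. Problem setting and preliminaries

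Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$, and consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0. \tag{2.1}$$
Put $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$ and $\sigma(x,\lambda)=\|(L_x(x,\lambda),h(x))\|$. Throughout, $\bar x$ is a stationary point, that is, the set $\Lambda(\bar x)=\{\lambda\mid\sigma(\bar x,\lambda)=0\}$ is nonempty.

Norms are Euclidean, $B(x,\varepsilon)$ is a closed ball, and $A^+$ is the Moore–Penrose inverse. The distance to the empty set is $+\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $r=\operatorname{rank}h'(\bar x)$, and let $P$ and $\Pi$ be the orthogonal projectors onto $(\operatorname{im}h'(\bar x))^\perp$ and $\ker h'(\bar x)$. The projection of $a\in\mathbb R^l$ onto $\Lambda(\bar x)$ is
$$\pi(a)=Pa-(h'(\bar x)^+)^\top f'(\bar x). \tag{2.2}$$
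A multiplier $\lambda\in\Lambda(\bar x)$ is *critical in a direction* $\xi\in\ker h'(\bar x)\setminus\{0\}$ if $\Pi L_{xx}(\bar x,\lambda)\xi=0$. It is *noncritical* if there is no such direction. The critical multipliers thus form the closed set
$$\Lambda_c(\bar x)=\{\lambda\in\Lambda(\bar x)\mid\chi(\lambda)=0\},\qquad \chi(\lambda)=\det\big(\Pi L_{xx}(\bar x,\lambda)\Pi+I-\Pi\big). \tag{2.3}$$
The mapping $h$ is *2-regular* at $\bar x$ in a direction $\xi$ if $\operatorname{im}h'(\bar x)+h''(\bar x)[\xi]\ker h'(\bar x)=\mathbb R^l$.

We recall [6, Theorem 3.4]. Let $f$ and $h$ be twice differentiable at $\bar x$. Let $\bar\lambda$ be critical in a unit direction $\bar\xi$ in which $h$ is 2-regular and
$$Ph''(\bar x)[\bar\xi,\bar\xi]\ne0. \tag{2.4}$$
Then there are $\varepsilon,\delta,\gamma>0$ such that the estimate
$$\lambda(x)=(h'(x)h'(x)^\top)^{-1}(h(x)-h'(x)f'(x)) \tag{2.5}$$
satisfies
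$$\|\lambda(x)-\bar\lambda\|\ge\gamma,\qquad\operatorname{dist}(\lambda(x),\Lambda(\bar x))=O(\|x-\bar x\|) \tag{2.6}$$
on the set
$$K_{\varepsilon,\delta}(\bar x,\bar\xi)=\Big\{x\ \Big|\ 0<\|x-\bar x\|\le\varepsilon,\ \Big\|\frac{x-\bar x}{\|x-\bar x\|}-\bar\xi\Big\|\le\delta\Big\}.$$

The sets on which our estimate may fail are small in the following sense.

**Definition 2.1.** A set $E\subset\mathbb R^n\setminus\{\bar x\}$ is *exponentially thin* at $\bar x$ if both of the following hold.

1. There is $c>0$ such that, for all small $\varepsilon>0$, the set $E\cap B(\bar x,\varepsilon)$ is covered by countably many balls whose radii sum to at most $e^{-c/\varepsilon}$.
2. The unit vectors $\xi$ such that $\bar x+t\xi\in E$ for arbitrarily small $t>0$ form a (possibly empty) set of Hausdorff dimension zero.

*Definable* means definable in a fixed o-minimal expansion of the real field that contains the exponential function. One such structure is $\mathbb R_{\mathrm{an},\exp}$, in which every function analytic near $\bar x$ is definable on a small ball. We use the following standard facts [3].

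- First-order formulas and differentiation preserve definability, and also semialgebraicity.
- A point in the closure of a definable set is the limit of a continuous curve in that set (curve selection).
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on $(0,1]$ is $O(\mu^{-\nu})$ as $\mu\to0$, for some $\nu$.
- A semialgebraic set splits into finitely many semialgebraic $C^1$ cells, compatibly with finitely many given semialgebraic subsets, so that finitely many given semialgebraic functions are $C^1$ on each cell. Up to a permutation of coordinates, a cell is the graph of a $C^1$ semialgebraic mapping over an open subset of some $\mathbb R^p$, $p\ge0$.

## 3. Constructing the dual estimate

If $r$ and a point $a$ with noncritical $\pi(a)$ were known, one could approximate (2.2) by a truncated singular value decomposition. Section 3.1 studies this approximation for an arbitrary guess of $(r,a)$. Section 3.2 shows how to choose among the guesses.

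### 3.1. Trial estimates

Let $s_1(x)\ge s_2(x)\ge\cdots$ be the singular values of $h'(x)$, continued by zeros. Put
$$g_0(x)=1,\qquad g_j(x)=\min\{1,\ s_j(x)-s_{j+1}(x)\},\quad 1\le j\le\min\{n,l\}.$$
If $g_j(x)>0$, keeping the $j$ leading terms of the singular value decomposition of $h'(x)$ gives a uniquely determined matrix $A_j(x)$, with $A_0(x)=0$. Set $P_j=I-A_jA_j^+$ and $\Pi_j=I-A_j^+A_j$.

For a pair $i=(j,a)$, where $a\in\mathbb R^l$ is called an *anchor*, define
$$\lambda^{(i)}(x)=P_j(x)a-(A_j(x)^+)^\top f'(x), \tag{3.1}$$
$$M_i(x)=\Pi_j(x)L_{xx}(x,\lambda^{(i)}(x))\Pi_j(x)+I-\Pi_j(x). \tag{3.2}$$
The *defect* and the *margin* of this trial estimate are
$$d_i(x)=\sigma(x,\lambda^{(i)}(x))+s_{j+1}(x),\qquad m_i(x)=\min\{g_j(x),\ s_{\min}(M_i(x))\}, \tag{3.3}$$
where $s_{\min}$ denotes the smallest singular value. If $g_j(x)=0$, we only set $m_i(x)=0$.

**Example 3.1.** A small defect alone does not indicate a good guess. Let $f=0$, $h(x)=x_1x_2$, and $\bar x=0$. Then $r=0$, $\Lambda(0)=\mathbb R$, and $\Lambda_c(0)=\{0\}$. At $x=(t,0)$ with $t\ne0$, the wrong guess $j=1$ has zero defect and returns the critical multiplier, as does (2.5). Its margin, however, is zero.

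Next let $f(x)=x^2$ and $h(x)=x^3$, as in [6, Example 5.3]. Near $0$, the correct guess $j=0$ has defect about $2|x|$. The wrong guess $j=1$ has the smaller defect $|x|^3$ and returns $-2/(3x)$. Its margin is only $3x^2$.

The next two lemmas show that the relevant constants deteriorate at most polynomially as the margin decreases.

**Lemma 3.2.** *Let $f'$ and $h'$ exist and be bounded on a set $U$, and fix $i=(j,a)$. There is $C$ such that, for all $\mu\in(0,1]$ and all $x,y\in U$ with $g_j(x),g_j(y)\ge\mu$, we have $\|\lambda^{(i)}(x)\|\le C/\mu$ and*
$$\|\lambda^{(i)}(x)-\lambda^{(i)}(y)\|+\|\Pi_j(x)-\Pi_j(y)\|\le C\mu^{-6}\big(\|f'(x)-f'(y)\|+\|h'(x)-h'(y)\|\big). \tag{3.4}$$

*Proof.* The first bound follows from $\|A_j(x)^+\|\le1/\mu$. Let $G=h'(h')^\top$ and $\omega=\|G(x)-G(y)\|$. We first derive the Davis–Kahan type bound [2]
$$\|P_j(x)-P_j(y)\|\le C\mu^{-2}\omega .$$
It is trivial if $j\in\{0,l\}$ or $\omega>\mu^2/2$. Otherwise, let $u_1,\dots,u_l$ be orthonormal eigenvectors of $G$ for the eigenvalues $s_1^2,\dots,s_l^2$. For $p\le j<q$, Weyl's inequality gives $s_p(x)^2-s_q(y)^2\ge\mu^2-\omega\ge\mu^2/2$. Moreover,
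$$(s_p(x)^2-s_q(y)^2)\langle u_p(x),u_q(y)\rangle=\langle(G(x)-G(y))u_p(x),u_q(y)\rangle .$$
Hence $\|(I-P_j(x))P_j(y)\|\le2l\mu^{-2}\omega$, and the same holds with $x$ and $y$ exchanged. The bound follows from
$$P_j(y)-P_j(x)=(I-P_j(x))P_j(y)-P_j(x)(I-P_j(y)).$$

At both $x$ and $y$, the singular value decomposition gives
$$(A_j^+)^\top=(G+P_j)^{-1}(I-P_j)h',\qquad\|(G+P_j)^{-1}\|\le\mu^{-2},\qquad\Pi_j=I-A_j^+h'.$$
The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ now yields $\|A_j(x)^+-A_j(y)^+\|\le C\mu^{-6}\|h'(x)-h'(y)\|$, and (3.4) follows. ∎

Let $U$ be a closed ball centered at $\bar x$. Consider a triple $(\lambda(\cdot),d,m)$, where $m:U\to[0,1]$, and where $\lambda(x)\in\mathbb R^l$ and $d(x)\ge0$ are defined whenever $m(x)>0$. We call the triple *exact* if $m(\bar x)>0$ and $d(\bar x)=0$. We call it *admissible* if it has the following properties.

- **(T1)** $m(x)-m(\bar x)=O(\|x-\bar x\|)$.
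- **(T2)** If $m(\bar x)>0$, then $\lambda(\cdot)$ and $d$ are Lipschitz-continuous near $\bar x$. If the triple is exact, then $\lambda(\bar x)$ is a noncritical multiplier associated with $\bar x$.
- **(T3)** There are $C_0,\nu\ge1$ such that, for all $\mu\in(0,1]$ and all $x,y\in U$ with $m(x),m(y)\ge\mu$,
$$\|x-y\|\le C_0\mu^{-\nu}\big(d(x)+d(y)+\|x-y\|^2\big). \tag{3.5}$$

The point of (T3) is that it also applies to wrong guesses, and that neither $x$ nor $y$ has to be stationary.

**Lemma 3.3.** *Let $f''$ and $h''$ be Lipschitz-continuous on $U$. Then $(\lambda^{(i)},d_i,m_i)$ is admissible for every $i=(j,a)$, with $\nu=7$. It is exact if and only if $j=r$ and $\pi(a)$ is noncritical, and then $\lambda^{(i)}(\bar x)=\pi(a)$.*

*Proof.* Singular values are Lipschitz functions of the matrix. If $g_j(\bar x)=0$, then $0\le m_i(x)\le g_j(x)=O(\|x-\bar x\|)$. If $g_j(\bar x)>0$, then Lemma 3.2 shows that (3.1)–(3.3) are Lipschitz-continuous near $\bar x$.

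The conditions $g_j(\bar x)>0$ and $s_{j+1}(\bar x)=0$ together mean that $j=r$. In that case $\lambda^{(i)}(\bar x)=\pi(a)$, $d_i(\bar x)=0$, and $\det M_i(\bar x)=\chi(\pi(a))$. This proves (T1), (T2), and the last assertion.

For (T3), let $m_i(x),m_i(y)\ge\mu$, and put
$$\xi=y-x,\qquad\lambda=\lambda^{(i)}(x),\qquad\eta=\lambda^{(i)}(y)-\lambda,\qquad\Delta=d_i(x)+d_i(y)+\|\xi\|^2 .$$
Write $H=L_{xx}(x,\lambda)$ and $\Pi_j=\Pi_j(x)$. By Lemma 3.2, each of $\|\lambda\|$, $\|\eta\|$, $\|H\|$ is at most $C/\mu$, and $\|\eta\|\le C\mu^{-6}\|\xi\|$. Taylor's formula gives
$$\|h(y)-h(x)-h'(x)\xi\|\le C\|\xi\|^2, \tag{3.6}$$
$$\|L_x(y,\lambda+\eta)-L_x(x,\lambda)-H\xi-h'(x)^\top\eta\|\le C\big((1+\|\lambda\|)\|\xi\|^2+\|\xi\|\|\eta\|\big). \tag{3.7}$$
From (3.6),
$$\mu\|(I-\Pi_j)\xi\|\le\|h'(x)\xi\|\le C\Delta .$$
Since $\|\Pi_jh'(x)^\top\eta\|\le s_{j+1}(x)\|\eta\|\le C\mu^{-1}\Delta$, estimate (3.7) implies $\|\Pi_jH\xi\|\le C\mu^{-6}\Delta$. Therefore
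$$\mu\|\xi\|\le\|M_i(x)\xi\|\le\|\Pi_jH\xi\|+(1+\|H\|)\|(I-\Pi_j)\xi\|\le C\mu^{-6}\Delta. \qquad∎$$

We now fix anchors that serve all problems of the given dimensions. Let
$$N=1+(l+1)n(n+3)/2,$$
and let $a^1,\dots,a^N\in\mathbb R^l$ be vectors whose $Nl$ coordinates are algebraically independent over $\mathbb Q$.

For example, take the numbers $\cos\sqrt p$ for the first $Nl$ primes $p$. By the Lindemann–Weierstrass theorem [1, Chapter 1], exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. This applies to the numbers $\exp\sqrt{-p}$. Each of them is algebraic over $\mathbb Q(\cos\sqrt p)$, so the cosines are algebraically independent too.

**Lemma 3.4.** *Let $f$ and $h$ be twice differentiable at $\bar x$, and let $\Lambda(\bar x)$ contain a noncritical multiplier. Then $\pi(a)$ is noncritical for almost every $a\in\mathbb R^l$, and for at least one $a\in\{a^1,\dots,a^N\}$.*

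*Proof.* The polynomial $\chi\circ\pi$ is not identically zero, which gives the first claim.

Let $\mathbb F$ be the field generated over $\mathbb Q$ by the first and second partial derivatives of $f$ and $h$ at $\bar x$. By symmetry of the Hessians it has $N-1$ generators, so its transcendence degree is at most $N-1$. A full-rank factorization of $h'(\bar x)$ over $\mathbb F$ shows that $h'(\bar x)^+$, $P$, and $\Pi$ have entries in $\mathbb F$. Thus $\chi\circ\pi$ has coefficients in $\mathbb F$.

Suppose that $\chi(\pi(a^k))=0$ for all $k$. Adjoining the coordinates of each $a^k$ then raises the transcendence degree by at most $l-1$. The resulting field has transcendence degree at most $N-1+N(l-1)=Nl-1$. But it contains $Nl$ algebraically independent numbers, a contradiction. ∎

### 3.2. Choice among the trial estimates

Given a finite ordered family of triples $(\lambda^{(i)},d_i,m_i)$, define the *scores*
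$$\varphi_i(x)=\begin{cases}d_i(x)\exp(1/m_i(x))&\text{if }m_i(x)>0,\\+\infty&\text{otherwise},\end{cases}\qquad\varphi(x)=\min_i\varphi_i(x). \tag{3.8}$$
If $\varphi(x)<\infty$, put
$$i(x)=\text{the first }i\text{ with }\varphi_i(x)\le\varphi(x)+\sqrt{\varphi(x)},\qquad\widetilde\lambda(x)=\lambda^{(i(x))}(x). \tag{3.9}$$
Otherwise put $\widetilde\lambda(x)=0$. The square root prevents the choice from alternating between several correct guesses.

**Lemma 3.5.** *Let all triples of the family be admissible on $U$, let at least one be exact, and let $i^*$ be the first exact index. Define*
$$E=\{x\in U\mid\varphi_i(x)\le1\text{ for some }i\text{ with }m_i(\bar x)=0\}. \tag{3.10}$$
*Then $i(x)=i^*$ for all $x\notin E$ close enough to $\bar x$, and $E$ is exponentially thin at $\bar x$. If all $d_i$ and $m_i$ are definable, then $E$ misses a neighborhood of $\bar x$.*

*Proof.* Clearly $\bar x\notin E$. Let $x\notin E$ be close to $\bar x$, and put $t=\|x-\bar x\|$.

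If $i$ is exact, then $d_i(x)\le Ct$ by (T2), and $d_i(x)\ge ct$ by (3.5) with $y=\bar x$ and $\mu=m_i(\bar x)/2$. Hence $c_1t\le\varphi_i(x)\le c_2t$ for some $c_1,c_2>0$.

If $i$ is not exact, then $\varphi_i(x)\ge c_3$ for some $c_3>0$. This follows from continuity when $m_i(\bar x)>0$, and from $x\notin E$ when $m_i(\bar x)=0$.

For small $t$ we thus have $c_1t\le\varphi(x)\le c_2t$, and so
$$c_2t\le\varphi(x)+\sqrt{\varphi(x)}<c_3 .$$
The indices passing the test in (3.9) are precisely the exact ones. Therefore $i(x)=i^*$.

We turn to the size of $E$. Take $C_0$ and $\nu$ common to all triples. By (T1) there is $C_1$ such that
$$m_i(x)\le C_1\|x-\bar x\|\quad\text{for all }x\in U\text{ and all }i\text{ with }m_i(\bar x)=0. \tag{3.11}$$
The set $E$ is the union, over these $i$ and over $k\ge1$, of the sets
$$E_{i,k}=\{x\in U\mid\varphi_i(x)\le1,\ 2^{-k}<m_i(x)\le2^{1-k}\}.$$
On $E_{i,k}$ we have $d_i(x)\le\exp(-2^{k-1})$ and $\|x-\bar x\|>2^{-k}/C_1$.

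Let $x,y\in E_{i,k}$ satisfy $\|x-y\|\le2^{-k\nu}/(2C_0)$. In (3.5) with $\mu=2^{-k}$, the quadratic term can then be absorbed into the left-hand side, and we obtain
$$\|x-y\|\le\rho_k:=4C_02^{k\nu}\exp(-2^{k-1}).$$
The ball $U$ is covered by at most $C2^{k\nu n}$ cubes of diameter $2^{-k\nu}/(2C_0)$. Consequently, $\bigcup_iE_{i,k}$ is a union of at most $C2^{k\nu n}$ pieces of diameter at most $\rho_k$. We call them the pieces of level $k$.

Only levels with $2^k>1/(C_1\varepsilon)$ meet $B(\bar x,\varepsilon)$, and $C2^{k\nu n}\rho_k\le\exp(-2^k/3)$ for large $k$. For small $\varepsilon$, the set $E\cap B(\bar x,\varepsilon)$ is therefore covered by balls of total radius at most
$$2\exp\big(-1/(3C_1\varepsilon)\big)\le\exp\big(-1/(4C_1\varepsilon)\big).$$

The mapping $x\mapsto(x-\bar x)/\|x-\bar x\|$ takes a piece of level $k$ to a set of diameter at most $2C_12^k\rho_k$. A direction whose ray meets $E$ arbitrarily close to $\bar x$ belongs to such images for infinitely many $k$. Since
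$$\sum_k2^{k\nu n}(2^k\rho_k)^\alpha<\infty\quad\text{for every }\alpha>0,$$
these directions form a set of Hausdorff dimension zero. Thus $E$ is exponentially thin.

Finally, let all $d_i$ and $m_i$ be definable, so that $E$ is definable. If $\bar x$ were in the closure of $E$, curve selection would give a continuous curve in $E$ tending to $\bar x$. For all small $\varepsilon$, the function $\|x-\bar x\|$ would then map $E\cap B(\bar x,\varepsilon)$ onto $(0,\varepsilon]$. This function maps a ball of radius $\rho$ into an interval of length $2\rho$. Hence $\varepsilon\le2\exp(-1/(4C_1\varepsilon))$ for all small $\varepsilon$, which is false. ∎

For problem (2.1), our estimate $\widetilde\lambda$ is given by (3.8)–(3.9), applied to the triples (3.1)–(3.3) with
$$i\in\{0,\dots,\min\{n,l\}\}\times\{a^1,\dots,a^N\}$$
in any fixed order. It uses only $h(x)$ and the first and second derivatives of $f$ and $h$ at $x$.

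**Theorem 3.6.** *Let $f$ and $h$ have Lipschitz-continuous second derivatives near a stationary point $\bar x$ of problem (2.1), and let at least one multiplier in $\Lambda(\bar x)$ be noncritical.*

*Then there exist a noncritical $\lambda^*\in\Lambda(\bar x)$, constants $\varepsilon,\gamma,C>0$, and a set $E$ exponentially thin at $\bar x$, such that*
$$\|\widetilde\lambda(x)-\lambda^*\|\le C\|x-\bar x\|,\qquad\operatorname{dist}(\widetilde\lambda(x),\Lambda_c(\bar x))\ge\gamma \tag{3.12}$$
*for all $x\in B(\bar x,\varepsilon)\setminus E$. Moreover, the following hold.*

*(a) If $f$ and $h$ are analytic, or more generally definable, near $\bar x$, one can take $E=\emptyset$.*

*(b) One can also take $E=\emptyset$ if, in every direction $\xi\ne0$ satisfying*
$$h'(\bar x)\xi=0,\qquad Ph''(\bar x)[\xi,\xi]=0, \tag{3.13}$$
*the mapping $h$ is 2-regular and no multiplier is critical.*

*(c) For every unit vector $\bar\xi$ satisfying (2.4), the set $E$ misses $K_{\varepsilon',\delta}(\bar x,\bar\xi)$ for some $\varepsilon',\delta>0$.*

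*Proof.* By Lemmas 3.3 and 3.4, all triples are admissible on a small ball $U$, and at least one is exact. Take $i^*$ and $E$ from Lemma 3.5, and put $\lambda^*=\lambda^{(i^*)}(\bar x)$. For $x\notin E$ near $\bar x$ we have $\widetilde\lambda(x)=\lambda^{(i^*)}(x)$, so (T2) gives the first inequality in (3.12). The second follows for small $\varepsilon$, because $\Lambda_c(\bar x)$ is closed and does not contain $\lambda^*$.

The defects and margins are semialgebraic functions of $h(x)$, $f'(x)$, $h'(x)$, $f''(x)$, and $h''(x)$. They are therefore definable when $f$ and $h$ are. Assertion (a) follows from Lemma 3.5 after reducing $\varepsilon$.

For (b) and (c), consider points $x^k\in E$ with $t_k=\|x^k-\bar x\|\to0$ and $(x^k-\bar x)/t_k\to\xi$. By (3.3), (3.10), and (3.11), there are $\eta^k\in\mathbb R^l$ such that
$$\sigma(x^k,\lambda^*+\eta^k)\le\exp(-1/(C_1t_k))=o(t_k^2).$$
Expanding $h(x^k)$ to first order and $Ph(x^k)$ to second order shows that $\xi$ satisfies (3.13). If $E$ met $K_{1/k,1/k}(\bar x,\bar\xi)$ for every $k$, we could take $\xi=\bar\xi$, contrary to (2.4). This proves (c).

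Next let $\tau_k=1+\|\eta^k\|$. Along a subsequence, $(1,\eta^k)/\tau_k\to(\eta_0,\eta)\ne0$. Expanding $L_x(x^k,\lambda^*+\eta^k)$ gives
$$h'(\bar x)^\top\eta^k+t_kL_{xx}(\bar x,\lambda^*)\xi+t_k(h''(\bar x)[\xi])^\top\eta^k=o(t_k\tau_k).$$
Division by $\tau_k$ yields $h'(\bar x)^\top\eta=0$. Applying $\Pi$ and dividing by $t_k\tau_k$ yields
$$\Pi\big(\eta_0L_{xx}(\bar x,\lambda^*)\xi+(h''(\bar x)[\xi])^\top\eta\big)=0.$$
If $\eta_0>0$, then $\lambda^*+\eta/\eta_0$ is a multiplier that is critical in the direction $\xi$. If $\eta_0=0$, then $\eta\neq0$ is orthogonal to $\operatorname{im}h'(\bar x)+h''(\bar x)[\xi]\ker h'(\bar x)$, so $h$ is not 2-regular in the direction $\xi$. The hypothesis of (b) excludes both cases. Hence $E$ misses a neighborhood of $\bar x$, and (b) follows. ∎

**Remark 3.7.** Evaluating $\widetilde\lambda(x)$ takes one singular value decomposition and at most $N(\min\{n,l\}+1)$ symmetric eigenvalue problems of order $n$. The $N$ anchors may be replaced by a single one, drawn once from a distribution with a density. By the first claim of Lemma 3.4, for a given problem and a given $\bar x$ the theorem then holds with probability one.

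## 4. Primal stabilized sequential quadratic programming

Given $(x,\lambda)$, the sSQP step $(\xi,\eta)$ solves
$$L_{xx}(x,\lambda)\xi+h'(x)^\top\eta=-L_x(x,\lambda),\qquad h'(x)\xi-\sigma(x,\lambda)\eta=-h(x). \tag{4.1}$$
The primal method of [6] discards $\eta$ and computes $\lambda$ as a function of $x$. We use it with the trial estimate chosen at the starting point.

**Algorithm 4.1.**

1. Choose $x^0$, compute $i=i(x^0)$ by (3.9), and set $k=0$.
2. Set $\lambda^k=\lambda^{(i)}(x^k)$. Stop if $\sigma(x^k,\lambda^k)=0$.
3. Solve (4.1) at $(x^k,\lambda^k)$ and set $x^{k+1}=x^k+\xi$.
4. Replace $k$ by $k+1$ and return to step 2.

**Corollary 4.2.** *Under the assumptions of Theorem 3.6, let $x^0\notin E$ be close enough to $\bar x$. Then Algorithm 4.1 either stops at $\bar x$ or generates a sequence $\{x^k\}$ that converges to $\bar x$ quadratically, with $\lambda^k-\lambda^*=O(\|x^k-\bar x\|)$.*

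*In cases (a) and (b) of that theorem, this holds for every $x^0$ close enough to $\bar x$, and it also holds with $\lambda^k=\widetilde\lambda(x^k)$ in step 2.*

*Proof.* We use [6, Theorem 4.1 and its proof] in the following special case. Let the second derivatives be Lipschitz-continuous near $\bar x$, and let $\lambda(x)-\lambda^*=O(\|x-\bar x\|)$ for a noncritical multiplier $\lambda^*$. Then, for $x\ne\bar x$ near $\bar x$, we have $\sigma(x,\lambda(x))>0$, system (4.1) at $(x,\lambda(x))$ is uniquely solvable, and $x+\xi-\bar x=O(\|x-\bar x\|^2)$.

By Lemma 3.5, step 1 selects $i^*$, and by (T2) the quoted result applies to $\lambda^{(i^*)}$. In cases (a) and (b), $\widetilde\lambda$ coincides with $\lambda^{(i^*)}$ on a neighborhood of $\bar x$. ∎

For analytic problems having a noncritical multiplier, this gives the full-neighborhood justification sought in [6, section 4]. It also gives convergence of the dual sequence, which is not asserted there.

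## 5. When the assumptions are weakened

If every multiplier is critical, no estimate can approach $\Lambda(\bar x)$ while staying away from $\Lambda_c(\bar x)$. The weaker conclusion (2.6) still makes sense in that case. A first-order variant of our rule achieves it under the smoothness assumed in [6, Theorem 3.4], without 2-regularity.

**Proposition 5.1.** *Let $f$ and $h$ be twice differentiable at a stationary point $\bar x$, and let a unit vector $\bar\xi$ satisfy (2.4). Fix $a\in\mathbb R^l$. Let $j(x)$ minimize*
$$\big(\|h(x)\|+s_{j+1}(x)\big)/g_j(x)^2$$
*over the indices $j$ with $g_j(x)>0$, and put $\lambda(x)=\lambda^{(j(x),a)}(x)$.*

*Then $\lambda(x)-\pi(a)=O(\|x-\bar x\|)$ on $K_{\varepsilon,\delta}(\bar x,\bar\xi)$ for small $\varepsilon,\delta>0$. In particular, for any given $\bar\lambda\in\Lambda(\bar x)$, (2.6) holds on such a set whenever $a$ lies outside the proper affine subspace $\pi^{-1}(\bar\lambda)$.*

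*Proof.* Put $t=\|x-\bar x\|$. By (2.4), we have $\|h(x)\|\ge\|Ph(x)\|\ge ct^2$ on $K_{\varepsilon,\delta}(\bar x,\bar\xi)$ for small $\varepsilon$ and $\delta$.

For $j>r$ we have $g_j(x)\le s_{r+1}(x)=O(t)$, so the quotient is bounded away from zero. For $j<r$ it is at least $s_r(x)$, which is also bounded away from zero. For $j=r$ it is $O(t)$. Hence $j(x)=r$ for small $\varepsilon$, and (3.4) with $y=\bar x$ gives the first claim. Finally, (2.4) implies $P\ne0$, so $\pi$ is not constant. ∎

The next two examples show that two restrictions in Theorem 3.6 are inherent in the problem.

**Example 5.2** (the exceptional set is needed for $C^\infty$ data). Let $h(x)=x_1x_2$ and $f(x)=\phi(x_1)$, where
$$\phi'(t)=e^{-1/t^2}\sin(1/t)\quad(t\ne0),\qquad\phi'(0)=0.$$
Then $\Lambda(0)=\mathbb R$ and $\Lambda_c(0)=\{0\}$. The positive zeros $t_k\to0$ of $\phi'$ are simple. Hence each $x^k=(t_k,0)$ is a stationary point whose only multiplier is $0$, and this multiplier is noncritical at $x^k$.

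Consider any mapping $\widetilde\lambda$ that satisfies the main assertion of Theorem 3.6 at every stationary point having a noncritical multiplier. Applied at $x^k$, the assertion forces $\widetilde\lambda(x^k)=0$. Thus (3.12) for $\bar x=0$ fails at every $x^k$. This is so even if the mapping is designed for this particular problem.

**Example 5.3** (second derivatives are needed). Suppose that a rule uses only $x$ and the values and first derivatives of $f$ and $h$ at $x$, and that it satisfies the main assertion of Theorem 3.6 for all quadratic data.

Let $h(x)=x_1x_2$ and $t\neq0$. For $f(x)=(x_1-t)^2$, the point $(t,0)$ is stationary with the unique multiplier $0$, which is noncritical. So the rule returns $0$ there. For $f=0$ it receives the same input at $(t,0)$ and again returns $0$, which is now the critical multiplier at the origin. The exceptional set at the origin therefore contains all points $(t,0)$ with small $t\neq0$. Such a set violates the first condition of Definition 2.1, a contradiction.

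## 6. Inequality constraints and prescribed separation

Lemma 3.5 does not depend on the form of the trial estimates. This allows us to treat the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad h_k(x)=0\ \ (k\le l_0),\qquad h_k(x)\le0\ \ (l_0<k\le l). \tag{6.1}$$
Now $\Lambda(\bar x)$ denotes the set of Karush–Kuhn–Tucker multipliers. For $\lambda\in\Lambda(\bar x)$, let
$$\mathcal A=\{k\mid h_k(\bar x)=0\},\qquad\mathcal A_+=\{k\mid k\le l_0\text{ or }\lambda_k>0\},\qquad\mathcal A_0=\mathcal A\setminus\mathcal A_+ .$$
Following [13, Definition 1.41], $\lambda$ is critical if some $(\xi,\eta)$ with $\xi\ne0$ satisfies
$$\begin{gathered}L_{xx}(\bar x,\lambda)\xi+h'(\bar x)^\top\eta=0,\qquad h'_{\mathcal A_+}(\bar x)\xi=0,\\ 0\le\eta_{\mathcal A_0}\perp-h'_{\mathcal A_0}(\bar x)\xi\ge0,\qquad\eta_k=0\ \ (k\notin\mathcal A).\end{gathered} \tag{6.2}$$
Equivalently, $\xi\neq0$ lies in the critical cone and $-L_{xx}(\bar x,\lambda)\xi$ is normal to this cone at $\xi$. The critical cone does not depend on $\lambda$, and its normal cone mapping has closed graph. Normalizing $\xi$, we see that $\Lambda_c(\bar x)$ is again closed.

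All these notions depend only on the jet
$$J(x)=(h(x),f'(x),h'(x),f''(x),h''(x))\in\mathbb R^q$$
at $\bar x$, and they are semialgebraic conditions on it. Let $S\subset\mathbb R^q$ be the semialgebraic set of stationary jets that have a noncritical multiplier. A *selection* is a semialgebraic mapping $\theta:S\to\mathbb R^l$ that assigns to each jet one of its noncritical multipliers.

Selections exist, but they are in general discontinuous, and $J(x)$ need not belong to $S$ for $x\ne\bar x$. Nevertheless, the value of any selection at $J(\bar x)$ can be estimated from a nearby point.

**Theorem 6.1.** *For every selection $\theta$ there is a mapping $\Phi:\mathbb R^q\to\mathbb R^l$ with the following property. Let $f$ and $h$ have Lipschitz-continuous second derivatives near a stationary point $\bar x$ of (6.1) that has a noncritical multiplier.*

*Then there are $\varepsilon,\gamma,C>0$ and a set $E$ exponentially thin at $\bar x$ such that $\widetilde\lambda(x)=\Phi(J(x))$ satisfies (3.12) with $\lambda^*=\theta(J(\bar x))$ for all $x\in B(\bar x,\varepsilon)\setminus E$. If $f$ and $h$ are definable near $\bar x$, one can take $E=\emptyset$.*

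*Proof.* For $z\in S$, let $A(z)$ be the constraint Jacobian contained in $z$, and let $H(z)$ be the Hessian of the Lagrangian formed from $z$ and $\theta(z)$. Let $\mathcal A$ and $\mathcal A_+$ be the corresponding index sets. For $\eta$ supported on $\mathcal A_+$, consider the linear mapping
$$(\xi,\eta)\mapsto\big(H(z)\xi+A(z)^\top\eta,\ A_{\mathcal A}(z)\xi\big).$$
Every element of its kernel solves (6.2), and so has $\xi=0$. Hence there is a smallest $\kappa(z)\ge0$ such that, for all $\xi$ and all such $\eta$,
$$\|\xi\|\le\kappa(z)\big(\|H(z)\xi+A(z)^\top\eta\|+\|A_{\mathcal A}(z)\xi\|\big). \tag{6.3}$$
The function $\kappa$ is semialgebraic.

Split $S$ into finitely many $C^1$ cells $S_i$ on which $\theta$ and $\kappa$ are $C^1$ and the sets $\mathcal A$ and $\mathcal A_+$ are constant. After permuting coordinates, $S_i$ is the graph of a $C^1$ mapping $\psi_i$ over an open set $V_i$. On the open cylinder $W_i=\{(u,v)\in\mathbb R^q\mid u\in V_i\}$, define the retraction $\Psi_i(u,v)=(u,\psi_i(u))$ onto $S_i$. Put
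$$m_i(x)=\min\{1,\operatorname{dist}(J(x),\mathbb R^q\setminus W_i)\},$$
and, where $m_i(x)>0$,
$$\lambda^{(i)}(x)=\theta(\Psi_i(J(x))),\qquad d_i(x)=\|J(x)-\Psi_i(J(x))\|.$$
Rule (3.8)–(3.9) for this family depends on $x$ only through $J(x)$, and thereby defines $\Phi$.

Let $U$ be a ball around $\bar x$ on which $J$ is Lipschitz-continuous. A triple is exact precisely when $J(\bar x)\in S_i$. This happens for exactly one $i$, and then $\lambda^{(i)}(\bar x)=\theta(J(\bar x))$. Since $\Psi_i$ and $\theta\circ\Psi_i$ are $C^1$ on $W_i$, properties (T1) and (T2) hold.

It remains to verify (T3). For $\mu\in(0,1]$, the set
$$Q_\mu=\{z\mid\|z\|\le\textstyle\max_U\|J\|,\ \operatorname{dist}(z,\mathbb R^q\setminus W_i)\ge\mu\}$$
is a compact subset of $W_i$. Let $\Gamma=\Gamma(\mu)$ be the smallest number, not less than 1, that bounds on $Q_\mu$ the functions $\|\theta\circ\Psi_i\|$ and $\kappa\circ\Psi_i$ and the Lipschitz constant of $\theta\circ\Psi_i$. It is finite, semialgebraic, and nonincreasing in $\mu$. Hence $\Gamma(\mu)\le C\mu^{-\nu}$ on $(0,1]$ for some $\nu\ge1$.

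Let $m_i(x),m_i(y)\ge\mu$, put $z=\Psi_i(J(x))$, and define $\xi$, $\lambda$, $\eta$, and $\Delta$ as in the proof of Lemma 3.3. Then $\|\lambda\|\le\Gamma$ and $\|\eta\|\le C\Gamma\|\xi\|$. Moreover, $\eta$ is supported on $\mathcal A_+$, because this set is constant on $S_i$. Since $z$ is stationary with multiplier $\lambda$ and $\|J(x)-z\|=d_i(x)$,
$$\|h_{\mathcal A}(x)\|+\|h'(x)-A(z)\|\le Cd_i(x),$$
$$\|L_x(x,\lambda)\|+\|L_{xx}(x,\lambda)-H(z)\|\le C\Gamma d_i(x).$$
In the same way, $\|h_{\mathcal A}(y)\|\le Cd_i(y)$ and $\|L_x(y,\lambda+\eta)\|\le C\Gamma d_i(y)$. As $\|\xi\|$ is bounded, (3.6) and (3.7) give
$$\|H(z)\xi+A(z)^\top\eta\|+\|A_{\mathcal A}(z)\xi\|\le C\Gamma\Delta .$$
By (6.3), $\|\xi\|\le C\Gamma^2\Delta\le C\mu^{-2\nu}\Delta$, which is (T3).

The assertions now follow from Lemma 3.5, as in the first two paragraphs of the proof of Theorem 3.6. ∎

The second-order sufficient condition is semialgebraic and implies noncriticality. One can therefore choose $\theta$ so that $\lambda^*$ satisfies this condition whenever some multiplier does. For $x^0\notin E$ near $\bar x$, the pair $(x^0,\widetilde\lambda(x^0))$ is then a starting point of the kind required by the local theory of sSQP with inequality constraints [5].

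For equality constraints, another selection makes the separation constant independent of the problem.

**Corollary 6.2.** *Let $l_0=l$ and $R>0$. There is a selection for which, in Theorem 6.1,*
$$\|\lambda^*-\pi(0)\|\le R,\qquad\operatorname{dist}(\lambda^*,\Lambda_c(\bar x))\ge R/n. \tag{6.4}$$
*Hence (3.12) holds with any prescribed $\gamma\in(0,R/n)$ if $\varepsilon$ is small enough. The factor $1/n$ in (6.4) cannot be increased, even for $l=1$.*

*Proof.* Glazyrin, Karasev, and Polyanskii [9, Corollary 1.7] proved that, for every nonzero real polynomial of degree $p\ge1$, the closed unit ball contains a point at distance at least $1/p$ from its zero set.

The restriction of $\chi$ to the affine space $\Lambda(\bar x)$ is nonzero and has degree at most $n$. If it is constant, then $\Lambda_c(\bar x)=\emptyset$. Otherwise, apply the quoted result to the ball of radius $R$ around $\pi(0)$ in $\Lambda(\bar x)$. In both cases some multiplier satisfies (6.4). These conditions are semialgebraic in the jet, so a selection satisfying them exists.

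For sharpness, let $\bar x=0$ and
$$h(x)=\tfrac12\|x\|^2,\qquad f(x)=-\tfrac12\sum_{k=1}^nc_kx_k^2,\qquad c_k=R(2k-1-n)/n .$$
Then $\pi(0)=0$ and $\Lambda_c(0)=\{c_1,\dots,c_n\}$. Every point of $[-R,R]$ is within $R/n$ of this set. ∎

## 7. Conclusions

For data with Lipschitz-continuous second derivatives, the existence of one noncritical multiplier suffices to estimate such a multiplier from a primal point alone, with an error of the order of the primal error. The estimate is valid on a full neighborhood for definable data, and outside an exponentially thin set in general.

The results are local and assume exact arithmetic. The exponential weight in (3.8) can make the neighborhood very small when the margin at the solution is small. The construction of section 6 rests on cell decomposition and is not claimed to be efficient. We report no numerical experiments. Practical weights, globalization, and an explicit rule for inequality constraints remain to be studied.
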